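# Who Should Have the Last Word? The Optimal Order of Classifiers in Tandem

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction often passes through several models and people, each of whom sees private features and the previous verdict. An old conjecture in distributed detection holds that the better-informed agent should go last. It fails for general distributions, and to our knowledge it has remained unproved even for Gaussian features. We settle the ordering problem for Gaussian features and balanced classes, with any number of agents. Greedy reporting is globally optimal, and the unique best order runs from the weakest agent to the strongest. We also show that neither assumption can simply be dropped. With unbalanced classes, sorting three Gaussian agents can increase the error by an unbounded factor. With two agents, arbitrary distributions and $k$-level messages, placing the better agent last can raise the error from $\varepsilon$ to order $\varepsilon^{k/(k+1)}$, and no further.

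## 1. Introduction

"In capital cases they begin from the side" (Mishnah, Sanhedrin 4:2).

The junior judges sat at the side, so this rule lets the most expert judge speak last. Ottaviani and Sørensen (2001) study it as the anti-seniority rule. The same choice arises when a clinician reviews a model's label, when a model reviews a clinician's, or when classifiers with different features form a cascade. Each handoff compresses the evidence to a label, and what is lost depends on the order.

For two agents, the conjecture that the better one should decide goes back to early work on detection networks (Ekchian, 1982). Papastavrou and Athans (1992) refuted it for general distributions. That left two questions. Is the rule correct in the standard Gaussian model, and for longer chains? How much can it cost when it is wrong?

The first question is hard because each order must be judged by its own jointly optimal strategy. In general, an agent may help its successors most by reporting something other than its best guess. We remove this difficulty by tracking the Chernoff coefficient of order $1/2$ of each message, which shows that best guesses are optimal in the balanced Gaussian model. Each agent then acts as a scalar map on the reliability of the message. We prove a strict commutation inequality for these maps, and it determines the best order. For the second question, we determine the exact worst-case power for two agents and every message size.

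Note that our positive theorem concerns balanced classes. We show that it is false for three agents with a general prior. We do not resolve the case of two Gaussian agents with a general prior.

## 2. Problem Setup

Let $Y\in\{0,1\}$ be the label, uniform unless stated otherwise, and write $P_y$ for probability given $Y=y$. Agents $1,\dots,n$ observe features $X_1,\dots,X_n$, which are conditionally independent given $Y$ and have known distributions. Set $U_0=0$. Agent $i$ sends a bit $U_i$, a possibly randomized function of $(U_{i-1},X_i)$. The *error of an order* is the infimum of $P(U_n\ne Y)$ over all strategies.

An agent is *Gaussian of strength $a>0$* if its log-likelihood ratio $L$ has law $N(a/2,a)$ under $P_1$ and $N(-a/2,a)$ under $P_0$. This covers Gaussian classes with a common covariance in any dimension, with $a$ the squared Mahalanobis distance between the means. The two densities of $L$ are $e^{\pm\ell/2}q(\ell)$, where
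$$q(\ell)=(2\pi a)^{-1/2}e^{-a/8-\kappa\ell^2/2},\qquad \kappa=1/a .$$
Under either label, $R=|L|$ has density and distribution function
$$p(u)=2\cosh(u/2)\,q(u),\qquad W(u)=\int_0^u p(s)\,ds .$$
We add a subscript $a$ when the strength varies. Put $t(u)=\tanh(u/2)$ and $V(u)=(1-t(u)^2)/4$, so that $t'=2V$.

A bit has *reliability* $w\ge0$ if it equals $Y$ with probability $(1+t(w))/2$ under each label. A *greedy* agent reports the more probable label. Given a bit of reliability $w$, it copies that bit if $R\le w$ and follows the sign of $L$ otherwise. Its output has reliability $f_a(w)$, where
$$t(f_a(w))=E\,t(\max\{R,w\})=1-2\int_w^\infty V(s)W(s)\,ds. \tag{1}$$
The map $f_a$ is continuous and strictly increasing, and $f_a(w)>w$.

## 3. Performance Characterization

We first prove that greedy agents are optimal in any fixed order. We then compare orders, and finally examine what happens without balanced classes or Gaussian features.

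**Lemma 1.** *Let $v_y(\tau)=P_y(L>\tau)P_y(L\le\tau)$. Then $v_1(\tau)=v_0(-\tau)$, and $e^{\tau}v_0(\tau)-e^{-\tau}v_1(\tau)$ vanishes only at $\tau=0$.*

*Proof.* The first claim holds by symmetry. The difference in the second equals
$$\int_0^\infty\!\!\int_0^\infty 2\sinh\Big(\frac{i-j}{2}\Big)\,q(\tau-i)\,q(\tau+j)\,di\,dj .$$
The product $q(\tau-i)q(\tau+j)$ is $e^{\kappa\tau(i-j)}$ times a positive function symmetric in $(i,j)$. Pairing $(i,j)$ with $(j,i)$ shows that the integral has the sign of $\tau$. ∎

For a bit that equals $1$ with probability $r_y$ under $P_y$, define its *angle*
$$\gamma=\big|\arcsin\sqrt{r_1}-\arcsin\sqrt{r_0}\big| .$$
Then $\cos\gamma=\sqrt{r_0r_1}+\sqrt{(1-r_0)(1-r_1)}$ is the Chernoff coefficient of order $1/2$, also called the Bhattacharyya coefficient. The identity $\sin^2x-\sin^2z=\sin(x-z)\sin(x+z)$ gives
$$|r_1-r_0|\le\sin\gamma, \tag{2}$$
with equality when $r_0+r_1=1$. In particular, a bit of reliability $w$ has $\sin\gamma=t(w)$.

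**Lemma 2.** *If a Gaussian agent of strength $a$ receives a bit of angle at most $\gamma=\arcsin t(w)$, then any bit it sends has angle at most $\arcsin t(f_a(w))$.*

*Proof.* Let $(r_0,r_1)$ describe the input and $(s_0,s_1)$ the output. Since the output can be complemented, it suffices to maximize
$$\Theta=\arcsin\sqrt{s_1}-\arcsin\sqrt{s_0}$$
jointly over inputs and rules. The allowed inputs form a compact convex set, because the Bhattacharyya coefficient is concave. For each input value, the achievable pairs of acceptance probabilities also form a compact convex set. Hence a maximizer exists, and we fix one. The greedy rule on a bit of reliability $w$ shows that $\Theta>\gamma$.

Suppose $s_0=0$. The two laws of $L$ have the same null sets, so the output can be $1$ only on an input value of $P_0$-probability zero. This gives $\Theta\le\gamma$, a contradiction. The case $s_1=1$ is symmetric, so $0<s_0<s_1<1$.

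The gradient of $\Theta$ is a positive multiple of $(-\lambda,1)$, where $\lambda>0$ satisfies
$$s_1(1-s_1)=\lambda^2s_0(1-s_0). \tag{3}$$
The output pair is affine in the rule and, separately, in the input. Therefore each of them maximizes $s_1-\lambda s_0$ with the other held fixed. In particular, the rule is the likelihood ratio test with threshold $\lambda$.

If $r_0=r_1$, this test thresholds $L$ at $\log\lambda$. Then (3) and Lemma 1 force $\lambda=1$, so $\sin\Theta=t(f_a(0))\le t(f_a(w))$.

Otherwise $\gamma>0$, and we may relabel the input so that $r_0<r_1$. The thresholds on $L$ after inputs $1$ and $0$ are
$$\tau_1=\log\frac{\lambda r_0}{r_1}<\tau_0=\log\frac{\lambda(1-r_0)}{1-r_1},$$
possibly infinite. With $\omega_y=P_y(\tau_1<L\le\tau_0)>0$, we have $s_y=P_y(L>\tau_0)+\omega_yr_y$.

The input thus maximizes $\omega_1r_1-\lambda\omega_0r_0$, so its angle is exactly $\gamma$. Write $r_0=\sin^2\phi$ and $r_1=\sin^2(\phi+\gamma)$ with $0\le\phi\le\pi/2-\gamma$. The derivative in $\phi$ is
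$$\omega_1\sin(2\phi+2\gamma)-\lambda\omega_0\sin2\phi .$$
It is positive at the left endpoint and negative at the right. So the maximizer is interior, both thresholds are finite, and
$$\frac{\omega_1}{\omega_0}=\lambda\sqrt{\frac{r_0(1-r_0)}{r_1(1-r_1)}}=e^{c},\qquad c=\frac{\tau_0+\tau_1}{2}.$$
With $u=(\tau_0-\tau_1)/2>0$, this equation says
$$\int_0^u\sinh(z/2)\,\big[q(c+z)-q(c-z)\big]\,dz=0,$$
which forces $c=0$. Consequently
$$\omega_0=\omega_1,\qquad r_1=\lambda e^{u}r_0,\qquad 1-r_1=\lambda e^{-u}(1-r_0). \tag{4}$$

The law of total variance gives
$$s_y(1-s_y)=\omega_y^2r_y(1-r_y)+r_yv_y(-u)+(1-r_y)v_y(u).$$
Substitute this into (3) and use (4). The terms containing $\omega_y^2$ cancel, leaving
$$\lambda\,(r_0+r_1-1)\,\big[e^{u}v_0(u)-e^{-u}v_1(u)\big]=0 .$$
By Lemma 1, $r_0+r_1=1$, and then (4) gives $\lambda=1$. The maximizer is therefore the greedy rule on a bit of reliability $w$. ∎

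**Theorem 1.** *For Gaussian agents of strengths $a_1,\dots,a_n$, acting in that order, the greedy strategy is optimal. Its error is*
$$\frac1{1+e^{w_n}},\qquad w_n=f_{a_n}\circ\cdots\circ f_{a_1}(0).$$

*Proof.* By Lemma 2 and induction, under any strategy $U_n$ has angle at most $\arcsin t(w_n)$. By (2), the error is at least $(1-t(w_n))/2=1/(1+e^{w_n})$. Greedy agents attain this value. ∎

To compare orders, define for $u>0$
$$\psi=\frac pW,\qquad m=pV,\qquad \theta=\frac t2+\kappa u,\qquad \chi=\psi\theta,\qquad I(u)=\int_0^u sW(s)\,ds .$$
The function $m$ is also defined at $0$. Direct differentiation gives
$$p'=\Big(\frac t2-\kappa u\Big)p,\qquad m'=-\theta m,\qquad (p\theta)'=\Big(\frac14+\kappa-\kappa^2u^2\Big)p=-2\,\partial_ap. \tag{5}$$
Integrating the last identity from $0$ to $u$, and using $\int_0^u(u^2-s^2)p(s)\,ds=2I(u)$, yields
$$\partial_aW=-\frac{p\theta}{2},\qquad \chi-\frac{(p\theta)'}{p}=\frac{2\kappa^2I}{W}. \tag{6}$$

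Marginals of log-concave functions are log-concave (Prékopa, 1973). Applied to $\mathbf 1\{|\ell|\le u\}e^{\ell/2}q(\ell)$, this shows that $W$ is log-concave. Hence $\psi$ is nonincreasing, and
$$\psi\ge p'/p=t/2-\kappa u. \tag{7}$$

**Lemma 3.** *If $0<s\le x$, then $\chi(s)\le\chi(x)+\kappa\log\big(m(s)/m(x)\big)$.*

*Proof.* Since $m'/m=-\theta$, it suffices to show that $\chi'+\kappa\theta\ge0$. By (6), $\chi'=-2\kappa^2pI/W^2$. Thus
$$\chi'+\kappa\theta=\frac{\kappa p}{W^2}\,H,\qquad H=\frac{\theta W^2}{p}-2\kappa I .$$
We have $H(0)=0$. By (5) and (7),
$$H'=\frac{W^2}{p}\Big[t\psi+V+\kappa+\kappa^2u^2-\frac{t^2}{4}\Big]\ge\frac{W^2}{p}\Big[\Big(\kappa u-\frac t2\Big)^2+V+\kappa\Big]>0 .$$
So $H\ge0$. ∎

**Lemma 4.** *If $x=f_a(w)$, then $m(x)>m(w)W(x)$.*

*Proof.* Put
$$\Delta(u)=\frac{t(u)-t(x)}{2},\qquad D=E\big[\Delta(R)\mathbf 1\{R>x\}\big],\qquad \mu=E[R-x\mid R>x].$$
By (1), $\Delta(\max\{R,w\})$ has mean zero. Equating the means of its positive and negative parts gives
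$$D=\int_w^xV(s)W(s)\,ds=\int_w^x\frac{-m'(s)}{\chi(s)}\,ds. \tag{8}$$

We first bound $D$ from above. From (5),
$$(p\Delta)'(u)=p(u)\Big[V(x)-\Big(\frac{t(x)}2+\kappa u\Big)\Delta(u)\Big].$$
The product $p\Delta$ vanishes at $x$ and at infinity, so
$$V(x)(1-W(x))=E\Big[\Big(\frac{t(x)}2+\kappa R\Big)\Delta(R)\,\mathbf 1\{R>x\}\Big].$$
Given $R>x$, the variables $R$ and $\Delta(R)$ have strictly positive covariance, since $\Delta$ is strictly increasing. Therefore
$$D<\frac{V(x)(1-W(x))}{\theta(x)+\kappa\mu}. \tag{9}$$

Now suppose that $m(w)W(x)\ge m(x)$. Apply Lemma 3 in (8) and substitute $r=W(x)m(s)/m(x)$. As $s$ decreases from $x$ to $w$, the variable $r$ increases from $W(x)$ to at least $1$. Hence
$$D\ge\frac{m(x)}{W(x)}\int_{W(x)}^1\frac{dr}{\chi(x)+\kappa\log(r/W(x))}.$$
Substitute $r=W(u)$. Log-concavity gives $\log(W(u)/W(x))\le\psi(x)(u-x)$. Using $m/W=V\psi$ and then Jensen's inequality,
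$$D\ge V(x)\int_x^\infty\frac{p(u)\,du}{\theta(x)+\kappa(u-x)}\ge\frac{V(x)(1-W(x))}{\theta(x)+\kappa\mu}.$$
This contradicts (9). ∎

*Remark.* By (10) below, Lemma 4 says that if two consecutive agents are equally strong, a small amount of extra strength is worth more to the later one. The next lemma extends this local statement to any pair of strengths.

**Lemma 5.** *If $0<a<b$, then $f_b(f_a(w))>f_a(f_b(w))$ for every $w\ge0$.*

*Proof.* By (5) and (6), the derivative of the right side of (1) in $a$ is $\int_w^\infty m\theta=m(w)$. Its derivative in $w$ is $2V(w)W(w)$. So for any strength $c$ and any $z>0$,
$$f_c'(z)=\frac{V(z)W_c(z)}{V(f_c(z))},\qquad \partial_cf_c(z)=\frac{m_c(z)}{2V(f_c(z))}=\frac12\psi_c(z)f_c'(z). \tag{10}$$
The first expression for $\partial_cf_c$ also holds at $z=0$. In particular, $f_c$ is strictly increasing in $c$.

Again by (5) and (6),
$$\partial_c\log\psi_c(u)=c^{-2}I_c(u)/W_c(u).$$
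This is nondecreasing in $u$. Indeed, $(I/W)'=u-\psi I/W$, and monotonicity of $\psi$ gives $I(u)\le u\int_0^up/\psi\le uW(u)/\psi(u)$. Hence, for $z>0$, $x=f_a(z)$ and $c\ge a$,
$$\frac{\psi_c(x)}{\psi_c(z)}\ge\frac{\psi_a(x)}{\psi_a(z)}>f_a'(z). \tag{11}$$
The last inequality is Lemma 4 rewritten using (10).

Fix $w$. For $c\in[a,b]$, let $z(c)\ge w$ be the unique solution of
$$f_c(z(c))=f_b(w).$$
This function is continuous, with $z(b)=w$ and $z(c)>w$ for $c<b$. By (10), $z'(c)=-\psi_c(z(c))/2$ for $c<b$.

Set $F(c)=f_c(f_a(z(c)))$. Then $F(a)=f_a(f_b(w))$ and $F(b)=f_b(f_a(w))$. Writing $z=z(c)$ and $x=f_a(z)$, we obtain from (10) and (11)
$$F'(c)=\tfrac12f_c'(x)\big[\psi_c(x)-f_a'(z)\psi_c(z)\big]>0\qquad(a<c<b).$$
Thus $F(b)>F(a)$. ∎

**Theorem 2.** *Consider any number of Gaussian agents and balanced classes. Whenever an agent immediately precedes a weaker one, exchanging them strictly reduces the optimal error. Up to ties, increasing strength is the unique best order and decreasing strength is the unique worst.*

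*Proof.* By Lemma 5, the exchange strictly increases the reliability after the pair. All later maps are strictly increasing, so Theorem 1 gives the first claim. Sorting by adjacent exchanges gives the second. ∎

The same order is best if the last agent reports a probability or faces other costs.

**Theorem 3.** *In the setting of Theorem 2, let the first $n-1$ agents be greedy. For every loss function, including the logarithmic and Brier losses, the increasing order minimizes the Bayes risk of the last agent.*

*Proof.* Suppose the last agent has strength $1/\kappa$ and receives reliability $w$. Let $Z$ be its total log-likelihood ratio and put $\alpha=\kappa w$. The density of $|Z|$ is proportional to $\cosh(z/2)\cosh(\alpha z)e^{-\kappa z^2/2}$.

Mark the increasing order by a star, so that $\kappa_*\le\kappa$. By the product formula for $\cosh$, the log ratio of the starred density to the other is, up to an additive constant,
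$$\frac{\kappa-\kappa_*}{2}z^2+\sum_{j\ge1}\log\frac{\pi^2(j-\frac12)^2+\alpha_*^2z^2}{\pi^2(j-\frac12)^2+\alpha^2z^2}.$$
As a function of $z^2$, this is nondecreasing if $\alpha_*\ge\alpha$ and convex otherwise. In either case, the set on which the starred density is smaller is an interval.

Let $T=t(|Z|)$. The function $P(T_*>r)-P(T>r)$ vanishes at $r=0$ and $r=1$. By the preceding paragraph, it is first nonpositive and then nonnegative. Its integral $ET_*-ET$ is nonnegative by Theorem 2. Hence its integral over every $[r,1]$ is nonnegative, and $E\,g(T_*)\le E\,g(T)$ for every concave nonincreasing $g$.

The posterior probability of $Y=1$ is $(1\pm T)/2$, with an independent fair sign. The Bayes risk is the mean of a concave function of the posterior. Averaging over the sign turns that function into a concave nonincreasing $g$, which proves the claim. ∎

We now test the assumptions of Theorem 2. For a bit $U$, call $P_0(U=1)$ its false alarm probability and $P_1(U=0)$ its miss probability.

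**Theorem 4.** *With three Gaussian agents and unbalanced classes, the ratio of the error of the increasing order to that of the best order is unbounded.*

*Proof.* Let the agents observe $N(0,1)$ versus $N(dM,1)$, with $d=6,6,26$, and let $M\to\infty$. Put $u=M^2/2$ and take $P(Y=0)/P(Y=1)=e^{675u}$. The error is proportional to
$$\mathcal E=e^{676u}P_0(U_3=1)+e^{u}P_1(U_3=0).$$
Say that a probability has exponent at least $x$ if it is at most $e^{-(x-o(1))u}$. By the Gaussian tail estimate, the threshold $cM$ has false alarm exponent exactly $c_+^2$ and miss exponent exactly $(d-c)_+^2$.

Consider the order $(6,26,6)$ with the following values of $c$, where $\eta=10^{-4}$:

- The first agent uses $5.1$.
- The second uses $25-\eta$ on input $1$ and $25.55$ on input $0$.
- The third uses $5-\eta$ on input $1$ and always outputs $0$ on input $0$.

The false alarm exponent is at least
$$\min\{25.55^2,\ 5.1^2+(25-\eta)^2\}+(5-\eta)^2>676 .$$
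The miss exponent is at least $\min\{0.9^2+0.45^2,(1+\eta)^2\}>1$. So $\mathcal E\to0$.

Suppose that the order $(6,6,26)$ achieves $\mathcal E\le1$ along a sequence of values of $M$. We work backward through the chain. Consider an agent whose output has false alarm exponent at least $x\ge d^2$ and miss exponent at least $1$. Replace its rule by the likelihood ratio test for costs $e^{xu}$ and $e^u$, which preserves both bounds. After relabeling the input, this test uses thresholds $c_1M\le c_0M$ on inputs $1$ and $0$.

The test always outputs $1$ above $c_0M$ and $0$ below $c_1M$. Thus $c_0\ge d-o(1)$ and $c_1\le d-1+o(1)$. By conditional independence, the input has miss exponent at least $1$ and false alarm exponent at least $x-(d-1)^2$.

Applying this twice takes $x$ from $676$ to $51$ to $26$. The first agent would then need a single threshold with $\sqrt{26}-o(1)\le c\le5+o(1)$, which is impossible. ∎

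Finally, return to balanced classes and consider two agents $A$ and $B$ with arbitrary conditionally independent features. Let $\varepsilon_k(A\to B)$ be the optimal error when $A$ sends one of $k$ messages and $B$ decides. Call $A$ *better* than $B$ if a label-independent random transformation of $A$'s feature has the class-conditional laws of $B$'s feature (Blackwell, 1953).

**Theorem 5.** *Let $k\ge2$. If $A$ is better than $B$, then*
$$\varepsilon_k(B\to A)\le k\,\big(2\varepsilon_k(A\to B)\big)^{k/(k+1)} .$$
*The power is sharp. For every $h\in(0,1/2]$ there is such a pair with*
$$\varepsilon_k(A\to B)\le kh^{k+1}\quad\text{and}\quad\varepsilon_k(B\to A)\ge h^k/16 .$$

*Proof.* Given $\delta\in(0,1)$, say that a test has *type* $(x,y)$ if its false alarm probability is at most $\delta^x$ and its miss probability is at most $\delta^y$. A *chain of level $r$* is a sequence of tests $T_1,\dots,T_{2k-1}$ with types $(x_i,y_i)$ satisfying
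$$x_1\ge r,\qquad y_{2j-1}+y_{2j}\ge r,\qquad x_{2j}+x_{2j+1}\ge r\quad(1\le j<k),\qquad y_{2k-1}\ge r .$$
The odd tests belong to the decider and the even tests to the sender.

Such a chain gives error at most $k\delta^r$. The sender transmits the least $j$ with $T_{2j}=0$, or $k$ if there is none, and the decider outputs $T_{2j-1}$. Each message contributes at most $\delta^r$ to each kind of error.

*Upper bound.* We may assume $\varepsilon_k(A\to B)<1/2$. Take $\delta\in(2\varepsilon_k(A\to B),1)$ and a strategy for $A\to B$ with error at most $\delta/2$. We may let $B$ use likelihood ratio tests, and number the messages so that its acceptance sets satisfy $S_1\subseteq\dots\subseteq S_k$.

Let $(\xi_j,\zeta_j)$ be the largest type of $S_j$ in $[0,1]^2$, and set $\xi_{k+1}=\zeta_0=0$. Then
$$1=\xi_1\ge\dots\ge\xi_{k+1}=0,\qquad 0=\zeta_0\le\dots\le\zeta_k=1 .$$
For $0\le j\le k$, let $Q_j$ be the event that the message exceeds $j$. Both kinds of error are at most $\delta$, so
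$$P_0(Q_{j-1})P_0(S_j)\le\delta,\qquad P_1(Q_j^c)P_1(S_j^c)\le\delta\qquad(1\le j\le k).$$
Hence $Q_j$ has type $(1-\xi_{j+1},1-\zeta_j)$. The sequence
$$Q_k,\ S_k,\ Q_{k-1},\ \dots,\ S_1,\ Q_0$$
therefore satisfies the chain inequalities at level $1$ with $A$ as decider, but it is two tests too long.

Deleting $S_j,Q_{j-1}$ lowers the level by at most $\zeta_j-\zeta_{j-1}$. Deleting $Q_j,S_j$ lowers it by at most $\xi_j-\xi_{j+1}$. If one of these gaps is at most $1/(k+1)$, we obtain a chain of level $k/(k+1)$.

Otherwise $\zeta_j\ge j/(k+1)$ and $\xi_j\ge(k+1-j)/(k+1)$ for all $j$. Let $A$ simulate a copy of $B$'s feature and take $T_{2j-1}=S_j$ on that copy. Let $B$ take $T_{2j}=S_{k+1-j}$. This chain also has level $k/(k+1)$. Letting $\delta$ decrease to $2\varepsilon_k(A\to B)$ proves the bound.

*Sharpness.* Put $N=k+1$. Let $X_A\in\{0,\dots,N\}$ have $P_0(i)\propto h^i$ and $P_1(i)\propto h^{N-i}$. The normalizing constant lies in $[1,2]$. Obtain $X_B$ from a conditionally independent copy of $X_A$ by keeping the values $0$ and $N$, and adding a fair $\pm1/2$ to every other value. Then $A$ is better than $B$.

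With $\delta=h$ and $1\le i\le k$, we have the following types.

| Test | Type |
|---|---|
| $X_A\ge i$ | $(i,\ N+1-i)$ |
| $X_B>i$ | $(i,\ N-i)$ |
| $X_B=N$ | $(N,\ 1)$ |
| $X_B>0$ | $(1,\ N)$ |

Take $T_1=\{X_B=N\}$ and $T_{2k-1}=\{X_B>0\}$. In between, take $T_{2j}=\{X_A\ge j+1\}$ and $T_{2j+1}=\{X_B>k-j\}$. This chain has level $N$, so $\varepsilon_k(A\to B)\le kh^{k+1}$.

For $B\to A$, deterministic messages suffice. Consider the $k+1$ values $b_0=0$, $b_k=N$, and $b_j=j+1/2$ for $0<j<k$. They satisfy
$$P_0(X_B=b_j)\ge h^j/4\quad(j<k),\qquad P_1(X_B=b_j)\ge h^{k-j}/4\quad(j>0).$$
Two of them, with indices $j<j'$, share a message. That message has $P_0$-probability at least $h^j/4$ and $P_1$-probability at least $h^{k-j-1}/4$. It occurs together with $X_A=k-j$ with probability at least $h^k/8$ under each label. Whatever $A$ decides on this event, the error is at least $h^k/16$. ∎

*Remark.* With one-bit messages, giving the last word to the better agent can turn an error of $\varepsilon$ into one of order $\varepsilon^{2/3}$. So the rule is not even a constant-factor approximation in general.

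## 4. Related Work in Distributed Detection and Social Learning

The closest work is that of Papastavrou and Athans (1992), who examined the two-agent conjecture and gave a counterexample. Viswanathan and Varshney (1997) survey the ordering problem, and Tang et al. (1991) optimize tandems numerically. Song et al. (2009) and Akofor and Chen (2013) study the direction of communication between two sensors. The former show that better-last can fail when the signal itself is a Gaussian random variable. We know of no earlier proof of Theorem 2 and no earlier determination of the power in Theorem 5.

Tsitsiklis (1993) reviews the optimality of likelihood ratio rules, which reduces tandem design to a choice of thresholds. Theorem 1 identifies the globally optimal thresholds in the balanced Gaussian case. For general priors, Seo et al. (2019) show that a cascade can benefit from agents who depart from the greedy Bayes rule. Tay et al. (2008) study the decay of the error in long tandems of identical sensors, where order plays no role.

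Judging a quantizer by a Chernoff or Bhattacharyya coefficient is an established technique (Poor and Thomas, 1977). Varshney et al. (2018) apply it to a tandem formed by a learned model and a human. Such coefficients usually give bounds or exponents, whereas Lemma 2 gives the exact error. The crossing argument in Theorem 3 is the cut criterion of Karlin and Novikoff (1963).

In economics, Ottaviani and Sørensen (2001) show that anti-seniority need not be optimal for experts who care about their reputations. Their experts hear the entire debate, while our agents cooperate and hear only the latest verdict.

## 5. Limitations and Conclusion

For balanced Gaussian classification with one-bit handoffs, we have solved the joint problem of choosing the order and the decision rules. The agents should be sorted from weakest to strongest, and each should report its best guess. For two agents with general distributions, we have determined the exact worst-case power lost by placing the better one last.

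One limitation is the case of two Gaussian agents with unbalanced classes. Theorem 3 allows arbitrary final costs when the first agent reports its balanced prediction, but it does not cover a first agent who retunes its threshold for those costs. Theorem 4 shows that a positive answer there could not extend to three agents. The Gaussian ordering problem with larger message alphabets also remains open.

Another limitation is that the distributions are known and the features are conditionally independent. Only the ranking of the strengths is needed to choose the order, but the thresholds depend on their values and would have to be estimated in practice.

## References

Akofor, E. and Chen, B. On optimal fusion architecture for a two-sensor tandem distributed detection system. *IEEE GlobalSIP*, 2013.

Blackwell, D. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

Ekchian, L. K. *Optimal Design of Distributed Detection Networks*. PhD thesis, MIT, 1982.

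Karlin, S. and Novikoff, A. Generalized convex inequalities. *Pacific J. Math.*, 1963.

Ottaviani, M. and Sørensen, P. Information aggregation in debate: Who should speak first? *J. Public Econ.*, 2001.

Papastavrou, J. D. and Athans, M. On optimal distributed decision architectures in a hypothesis testing environment. *IEEE Trans. Autom. Control*, 1992.

Poor, H. V. and Thomas, J. B. Applications of Ali–Silvey distance measures in the design of generalized quantizers for binary decision systems. *IEEE Trans. Commun.*, 1977.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

Seo, D., Raman, R. K., Rhim, J. B., Goyal, V. K., and Varshney, L. R. Beliefs in decision-making cascades. *IEEE Trans. Signal Process.*, 2019.

Song, E., Shen, X., Zhou, J., Zhu, Y., and You, Z. Performance analysis of communication direction for two-sensor tandem binary decision system. *IEEE Trans. Inf. Theory*, 2009.

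Tang, Z.-B., Pattipati, K. R., and Kleinman, D. L. Optimization of detection networks: Part I, tandem structures. *IEEE Trans. Syst., Man, Cybern.*, 1991.

Tay, W. P., Tsitsiklis, J. N., and Win, M. Z. On the subexponential decay of detection error probabilities in long tandems. *IEEE Trans. Inf. Theory*, 2008.

Tsitsiklis, J. N. Decentralized detection. In *Advances in Statistical Signal Processing*, vol. 2, 1993.

Varshney, K. R., Khanduri, P., Sharma, P., Zhang, S., and Varshney, P. K. Why interpretability in machine learning? An answer using distributed detection and data fusion theory. arXiv:1806.09710, 2018.

Viswanathan, R. and Varshney, P. K. Distributed detection with multiple sensors: Part I, fundamentals. *Proc. IEEE*, 1997.
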